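# The accuracy needed to round a near optimum solution of a QP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a feasible solution of a quadratic program with integer data is to be rounded to an exact optimum. We determine how small its objective error must be in the worst case. For convex programs written in $L$ bits, the technique of Mizuno and Murty needs error $\Theta(2^{-4L})$. For the minimum norm unit flow in an unweighted simple digraph on $n$ vertices, it needs error $(e^4/2+o(1))\,n^{4-2n}$. These exponents are also thresholds of complexity. For every fixed $\varepsilon>0$, rounding the flow problem is in NC from error $n^{-2n}$ and is P-hard from error $n^{-2n+n^\varepsilon}$. Between errors $2^{-4L}$ and $2^{-4L+L^\varepsilon}$, rounding passes from NC to P-hard for programs with identity Hessian, and from polynomial time to NP-hard for nonconvex programs.

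**Key Words:** Quadratic programming, near optimum solution, rounding, minimum norm flow, lower bound.

## 1 Introduction

Many polynomial time methods for a convex quadratic program (QP) of size $L$ stop at accuracy $2^{-O(L)}$ and then round to an exact solution, see for example [10, 11]. Call the excess of the objective value over the optimum value the *error* of a feasible solution. Mizuno and Murty [13] gave a rounding technique that uses only a primal solution, of error less than $2^{-2L}$. They leave the definition of size open, and their argument is valid whenever $2^L$ bounds the denominators of the optimum values on all faces.

Such stopping rules come from estimates of determinants, and one may suspect that they ask for far too much. On network constraints with an integer linear objective, for instance, any error below 1 is enough. We show that for quadratic objectives the determinant estimates are essentially attained, even on networks.

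We first find the accuracy that the technique of [13] needs. When $L$ is the number of bits in the data, it is $\Theta(2^{-4L})$, so under this reading of size $2^{-2L}$ does not suffice. For minimum norm unit flows in unweighted simple digraphs it is $(e^4/2+o(1))\,n^{4-2n}$. We then show that the complexity of rounding, by any method, changes at the same exponents.

| Class of programs | Easy from error | Hard from error |
|---|---|---|
| Minimum norm unit flow | $n^{-2n}$ (NC) | $n^{-2n+n^\varepsilon}$ (P-hard) |
| Identity Hessian | $2^{-4L}$ (NC) | $2^{-4L+L^\varepsilon}$ (P-hard) |
| Nonconvex, finite optimum | $2^{-4L}$ (polynomial time) | $2^{-4L+L^\varepsilon}$ (NP-hard) |

Convex QP is solvable in polynomial time [11]. So in the first two rows, a solution that lacks a vanishing fraction of the required bits leaves a problem as hard, under NC reductions, as solving a convex QP from scratch. For flows, an equally accurate dual solution does not help. On the other hand, polylogarithmically many missing bits can be recovered for flows in randomized NC (RNC).

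The closest earlier example that we know is the ladder of Trabelsi [15], whose minimum energy flow has an exponentially large denominator. A ladder has only $2^{O(n)}$ spanning trees, so it cannot show that order $n\log n$ bits are needed. Maximum flow with binary capacities is P-complete [5], but that result supplies no near optimum solution. Strongly polynomial algorithms are known for quadratic flows and related separable programs [2, 17]. These algorithms are sequential and do not conflict with our bounds.

We use without further comment that rational linear systems, matrix powers and shortest paths can be computed in NC; see [7] for background.

## 2 The thresholds

Let the program be

$$
P\qquad\text{Minimize } q(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to } a_i^Tx=b_i\ (i\in I),\quad a_i^Tx\ge b_i\ (i\in J),
$$

with integer data, $Q$ symmetric, and a finite optimum value $v^*$. Its size $L$ is the sum of $1+\lceil\log_2(1+|\alpha|)\rceil$ over all entries $\alpha$ of the data. By the Frank–Wolfe theorem, $q$ attains its minimum $v(F)$ on each nonempty face $F$ of the feasible region. For convex $P$ define the *gap*

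$$
g(P)=\min\{v(F)-v^*:\ v(F)>v^*\},
$$

with $g(P)=\infty$ if there is no such face.

An iteration of the technique of [13] takes the affine space defined by the constraints tight at the current point. It moves towards a minimizer of $q$ on that space, or along a ray on which $q$ decreases to $-\infty$, until a new constraint blocks it. The process ends when a minimizer is reached.

The objective never increases and its final value is some $v(F)$. Hence the technique succeeds from every point of error less than $g(P)$. It never leaves a face, so it fails from a minimizer on a face that attains $g(P)$. Thus $g(P)$ is exactly the accuracy that it needs.

### Programs of Size $L$

Call a feasible $x$ *stationary* if it is a stationary point of $q$ on the affine space defined by its tight constraints. Every minimizer on a face is stationary, whether or not $q$ is convex. Write that affine space as $Bx=\bar b$, using independent tight rows. Then some $y=(x,\mu)$ solves

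$$
Ky=h,\qquad K=\begin{pmatrix}Q&B^T\\B&0\end{pmatrix},\quad h=\begin{pmatrix}-c\\ \bar b\end{pmatrix},
$$

and $h^Ty=-2q(x)$. Any other solution $y'$ has $h^Ty'=y^TKy'=h^Ty$. Taking $y'$ basic, we see that $2q(x)$ is an integer multiple of $1/\Delta$, where $\Delta$ is a nonzero subdeterminant of $K$ (or 1).

Each entry of the data occurs at most twice in $K$, and $c$ does not occur. So $|\Delta|\le\prod_{i,j}(1+|K_{ij}|)\le2^{2L-2}$. Two stationary points with different values therefore satisfy

$$
|q(x)-q(x')|\ \ge\ \frac1{2|\Delta\Delta'|}\ >\ 2^{-4L}. \tag{1}
$$

If there are $\nu$ variables and all data lie in $\{0,\pm1\}$, Hadamard's inequality gives $|\Delta|\le(2\nu)^\nu$. The difference in (1) is then at least $\frac12(2\nu)^{-2\nu}$.

For the opposite direction, let $C$ be a polyhedral cone in variables $(\theta,z)$ on which $\theta\ge0$. Let $f$ be a quadratic form whose minimum over $C$ at each fixed $\theta\ge0$ is $R\theta^2$, where $R>0$. For $M\ne0$ form the program

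$$
A(M)\qquad\text{Minimize } \tfrac12\xi^2+\tfrac12f(\theta,z)\quad\text{subject to } M\xi+\theta=1,\quad(\theta,z)\in C.
$$

Minimizing $(1-\theta)^2/(2M^2)+R\theta^2/2$ gives

$$
\theta^*=\frac1{1+RM^2},\qquad v^*=\frac R{2(1+RM^2)}. \tag{2}
$$

The point $(\xi,\theta,z)=(1/M,0,0)$ is optimal on the face $\theta=0$, and its error is

$$
\frac1{2M^2(1+RM^2)}. \tag{3}
$$

With no variables $z$ and $f=\theta^2$, we have $R=1$. For a positive integer $M$ the size is $\log_2M+O(1)$, so (3) is $O(2^{-4L})$.

The large coefficient can be avoided. Alon and Vũ [1] proved that the largest absolute value of an entry in the inverse of a nonsingular 0–1 matrix of order $\nu$ is $\nu^{(1/2+o(1))\nu}$. Take an extremal matrix $W$ of order $\nu-2$, with extremal entry $M=(W^{-1})_{ij}$. Add variables $w$ with $Ww=\xi e_j$, and write $w_i$ in place of $M\xi$. Formula (3) is unchanged. This proves our first result.

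**Proposition 1.** *Every convex $P$ has $g(P)>2^{-4L}$. There are programs of arbitrarily large size, with two variables and identity Hessian, for which $g(P)=O(2^{-4L})$. Among convex programs with $\nu$ variables and all data in $\{0,\pm1\}$, the least gap is $\nu^{-(2+o(1))\nu}$.*

### A Bound for Minimum Norm Flows

The examples above have large subdeterminants in their constraints. We now turn to a problem with totally unimodular constraints and identity Hessian.

Let $G$ be a digraph with $n\ge8$ vertices and $m$ arcs. It is *simple*: it has no loops or parallel arcs, but opposite arcs are allowed. Let $t\ne s$ be reachable from $s$, and put $b=e_s-e_t$. The problem is

$$
F(G)\qquad\text{Minimize } q(x)=\tfrac12\sum x_{ij}^2\quad\text{subject to } \sum_jx_{ij}-\sum_jx_{ji}=b_i\ \text{ for all } i,\quad x\ge0.
$$

Write $\alpha_+=\max(\alpha,0)$. A vector $p$ of vertex potentials has dual value $d(p)=p_s-p_t-\frac12\sum(p_i-p_j)_+^2$, where the sum is over arcs. Every feasible $x$ has $\sum x_{ij}(p_i-p_j)=p_s-p_t$, and so

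$$
q(x)-d(p)=\sum\Big[\tfrac12\big(x_{ij}-(p_i-p_j)_+\big)^2+x_{ij}(p_j-p_i)_+\Big]. \tag{4}
$$

By the optimality conditions, a feasible $x$ is the unique optimum $x^*$ if and only if $x_{ij}=(p_i-p_j)_+$ on all arcs for some $p$. Fix such potentials $p^*$. Then $d(p^*)=v^*$, and (4) gives

$$
q(x)-v^*\ge\tfrac12\|x-x^*\|^2. \tag{5}
$$

We claim that every positive entry of $x^*$ is at least $1/D_n$, where

$$
D_n=n^{n-2}(1-2/n)^{n-4}=(e^{-2}+o(1))\,n^{n-2}.
$$

Note that $D_n\ge n^{n-3}$, because $(1-2/n)^{n-4}\ge e^{-2}>1/8$.

The potentials decrease along the support of $x^*$, so the support is an acyclic union of $s$–$t$ paths. Its underlying graph $\Gamma$ is simple and connected, and $p^*$ solves the Laplacian system of $\Gamma$ with right side $b$. By Cramer's rule and the matrix tree theorem, the entries of $x^*$ are multiples of $1/\tau$, where $\tau$ is the number of spanning trees of $\Gamma$. If $\Gamma$ misses a vertex of $G$, then $\tau\le n^{n-3}$ and the claim holds. Otherwise let the complement of $\Gamma$ have $k$ edges.

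Suppose that $k\ge n-4$. Delete these edges from the complete graph one at a time. Each deletion multiplies the number of spanning trees by $1-\rho$, where $\rho$ is the current effective resistance of the edge. By Rayleigh monotonicity, $\rho\ge2/n$. This gives the classical bound $\tau\le n^{n-2}(1-2/n)^k$ (compare [9]), and hence $\tau\le D_n$.

Suppose that $k\le n-5$. Normalize $\sum p_i^*=0$, and let $\Lambda$ be the Laplacian of the complement. Then $(nI-\Lambda)p^*=b$. The matrix $nI-\Lambda$ is the Laplacian of $\Gamma$ plus the all-ones matrix, so it is positive definite. It is also block diagonal, with one block for each component of the complement.

The components containing $s$ or $t$ have at most $k+2\le n-3$ vertices in total, and $p^*$ vanishes outside them. The principal submatrix on these vertices has diagonal entries at most $n$, so its determinant is at most $n^{n-3}$. This determinant is a common denominator for $p^*$, and the claim follows.

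A face that does not contain $x^*$ forces to zero some variable that is positive in $x^*$. By (5),

$$
g(F(G))\ge\frac1{2D_n^2}. \tag{6}
$$

### A Network that Attains the Bound

For $k\ge8$, let $\Gamma_k$ be the complete graph on $1,\dots,k$ with the edges $\{j,j+1\}$ removed. Take $s=1$ and $t=2$. Complements of paths are familiar from the counting of spanning trees [3]. What we need is the voltage across the last missing edge.

Put $U_0=0$, $U_1=1$ and $U_{j+1}=(k-2)U_j-U_{j-1}$. Define

$$
f_0=0,\qquad f_j=(-1)^{j-1}\frac{U_{k-j}}{U_k},\qquad p_j=f_j-f_{j-1}\qquad(1\le j\le k).
$$

Then $\sum p_j=f_k=0$. Let $y_j=p_j-p_{j+1}$ for $1\le j<k$, and let $y_0=y_k=0$. The recurrence gives

$$
y_1=kf_1-1,\qquad y_j=kf_j\quad(j\ne1).
$$

The net current leaving vertex $j$ in $\Gamma_k$ is therefore $kp_j-(y_j-y_{j-1})=b_j$. So $p$ induces a unit flow from $s$ to $t$.

Name the vertices $k-1$ and $k$ as $s'$ and $t'$, in the order that makes

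$$
p_{s'}-p_{t'}=|y_{k-1}|=k/U_k=:\gamma_k.
$$

By induction, $U_{j+1}/U_j$ lies between $k-2-2/(k-2)$ and $k-2$ for $j\ge1$. Consequently

$$
\gamma_k=(e^2+o(1))\,k^{2-k},\qquad \gamma_k\le k(k-3)^{1-k}\le(k-3)^{-(k-3)}. \tag{7}
$$

Now let $H$ be any simple digraph on $N$ vertices that meets $\Gamma_k$ only in $s'$ and $t'$ and contains a path from $s'$ to $t'$. Let $G(k,H)$ consist of $H$ and both orientations of every edge of $\Gamma_k$. It has $k+N-2$ vertices. It is simple because $s'$ and $t'$ are not adjacent in $\Gamma_k$.

Give the other vertices of $H$ the potential $p_{t'}$. Define a feasible flow $x^1$ to be $(p_i-p_j)_+$ on the arcs of $\Gamma_k$ and zero on $H$. If $o$ arcs of $H$ leave $s'$, then (4) gives

$$
q(x^1)-v^*\le q(x^1)-d(p)=o\,\gamma_k^2/2. \tag{8}
$$

The flow $x^1$ is not optimal. To see this, send $\theta>0$ along a path of $H$ from $s'$ to $t'$, and return it by changing the net flows on the edges $\{t',1\}$ and $\{1,s'\}$. The objective changes by $-\theta\gamma_k+O(\theta^2)$.

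Conversely, let a feasible $x$ send a net amount $\theta$ through $H$ from $s'$ to $t'$. Keeping only the terms of (4) that belong to $H$, we get

$$
q(x)\ge q(x^1)-\theta\gamma_k.
$$

So $x^1$ is optimal on the face where $H$ carries no flow, and the optimum $x^*$ has $\theta>0$. The part of $x^*$ in $H$ must have minimum norm among flows of that value. Hence

$$
x^*\text{ restricted to }H\text{ is a positive multiple of the optimum of }F(H). \tag{9}
$$

Take $k=n$, and let $H$ be the single arc $(s',t')$. By (8) the gap is at most $\gamma_n^2/2$. Together with (6) and (7), this determines the threshold.

**Proposition 2.** *Over simple digraphs on $n$ vertices,*

$$
\min_G\, g(F(G))=\Big(\frac{e^4}{2}+o(1)\Big)\,n^{4-2n}.
$$

## 3 The reductions

We now allow any rounding method. *Rounding from error $E$* is the task of finding an exact optimum, given the program and a rational feasible solution promised to have error at most $E$. Fix $0<\varepsilon<1$.

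### Nonconvex Programs

The technique of [13] extends to nonconvex $P$ by a standard descent argument (compare [16]). If $q$ is not convex on the current affine space, symmetric Gaussian elimination gives a direction of negative curvature in it. Choose its sign so that the initial slope is not positive. Since $v^*$ is finite, a new constraint blocks this ray. After at most $|J|+1$ iterations we reach a stationary point without having increased $q$. By (1), this point is optimal if the initial error was at most $2^{-4L}$.

The numbers stay of polynomial length. Each target point or direction can be computed, up to sign, from the data and the tight set alone. Let $\hat w$ be this target in homogeneous coordinates, and let $\lambda$ be the homogeneous slack of the blocking constraint. The move is then the linear map $\hat x\mapsto\lambda(\hat x)\hat w-\lambda(\hat w)\hat x$, whose coefficients have polynomial length.

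For hardness, take a graph with adjacency matrix $Z$ and stability number $\alpha$. Motzkin and Straus [14] proved that the minimum of $z^T(I+Z)z$ on the unit simplex is $1/\alpha$. Use $A(M)$ with

$$
C=\{(\theta,z): z\ge0,\ \textstyle\sum z_i=\theta\},\qquad f=z^T(I+Z)z,\qquad R=1/\alpha.
$$

Let $L_0$ be the size of $A(1)$, and put $M=2^k$ with $k=(5L_0)^{\lceil1/\varepsilon\rceil}$. Then $L=L_0+k$. Since $1/R\le2^{L_0}$, the error (3) is at most

$$
2^{L_0-4k}=2^{-4L+5L_0}\le2^{-4L+L^\varepsilon}. \tag{10}
$$

By (2), an exact optimum reveals $\alpha$. We have proved the following.

**Proposition 3.** *For possibly nonconvex programs with a finite optimum value, rounding from error $2^{-4L}$ takes polynomial time, and rounding from error $2^{-4L+L^\varepsilon}$ is NP-hard.*

### A Network that Evaluates a Circuit

For the convex case we need a hard digraph $H$ to use in (9). The monotone circuit value problem is P-complete [4], and we use it in the following form. In a list $\beta_1,\dots,\beta_r\in\{\pm1\}$, an initial segment is given, with $\beta_1=1$ and $\beta_2=\beta_3=-1$. Each later entry is the sign of the sum $S$ of three earlier entries with distinct indices. The question is whether $\beta_r=1$. An OR gate uses $\beta_1$ as its third input, and an AND gate uses $\beta_2$.

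We build layers of vertices with *links* from each layer to the next. A link $u\to v$ carries a function $\varphi_{uv}$, which is one of

$$
\mathrm{id}(z)=z,\qquad \mathrm{pos}(z)=\max(z,0),\qquad \mathrm{neg}(z)=\min(z,0).
$$

Layer 0 is $\{s',t'\}$, and in this construction $b=e_{s'}-e_{t'}$. Layer 1 has one vertex, called a register, for each given entry. This register has an id link from $s'$ if the entry is $1$, and from $t'$ otherwise.

For each later entry $\beta_j$ we add four layers. Each of them contains a copy of every earlier register, with an id link from the preceding copy. They also contain the following vertices.

| Layer | Vertex | id links from | Other link | Intended value |
|---|---|---|---|---|
| first | $v_1$ and $v_2$ | the three input registers | | $S$ |
| second | $v_3$ | $v_1$, $v_2$, register 1 | | $2S+1$ |
| third | $v_4$ | registers 2 and 3 | pos from $v_3$ | $(2S+1)_+-2$ |
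| fourth | register $j$ | register 1 | neg from $v_4$ | $\beta_j$ |

Let $\kappa$ be the number of vertices so far, and put $N=1000\kappa^2$. For $z\in[-10,10]^\kappa$ define

$$
\Psi_v(z)=b_v+\sum_{u\to v}\varphi_{uv}\Big(z_u+\frac{z_v}N\Big)+\frac1N\sum_{v\to w}\varphi_{vw}\Big(z_v+\frac{z_w}N\Big).
$$

This differs from $b_v+\sum_{u\to v}\varphi_{uv}(z_u)$ by at most $20\kappa/N=\eta/\kappa$, where $\eta=1/50$. By Brouwer's theorem, there is a $z$ such that each $z_v$ equals $\Psi_v(z)$ truncated to $[-10,10]$.

We show, layer by layer, that no truncation occurs and that every register is within $6\eta$ of its entry. There are at most $\kappa$ layers, so the registers of given entries stay within $\eta$ of their values. In the four layers for $\beta_j$, the values $z_{v_1}$ and $z_{v_2}$ are within $19\eta$ of $S$. Hence $z_{v_3}$ is within $40\eta=0.8$ of $2S+1$.

- If $S\ge1$, then $z_{v_3}\ge2.2$ and $z_{v_4}\ge0.2-3\eta>0$. Register $j$ is within $2\eta$ of $1$.
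- If $S\le-1$, then $z_{v_3}<0$ and $z_{v_4}$ is within $3\eta$ of $-2$. Register $j$ is within $5\eta$ of $-1$.

All later copying adds at most $\eta$. Every value before truncation has absolute value below 8. This completes the induction and shows that $z=\Psi(z)$.

Add $N-\kappa$ spare vertices, and obtain $H$ from the complete digraph on all $N$ vertices by deleting arcs. For a link $u\to v$ with $u$ in layer $\ell$, delete

- both $(u,v)$ and $(v,u)$, if the link is id;
- only $(u,v)$, if it is pos and $\ell$ is even, or neg and $\ell$ is odd;
- only $(v,u)$, in the remaining cases.

Put $\pi_v=(-1)^\ell N^{-\ell-1}z_v$ for $v$ in layer $\ell$, and $\pi_v=0$ for spare $v$. Send $(\pi_i-\pi_j)_+$ along each arc $(i,j)$. In the complete digraph the net outflow at $v$ would be $N\pi_v-\sum_i\pi_i$. In every case above, the arcs deleted for $u\to v$ would carry the net amount

$$
(-1)^\ell N^{-\ell-1}\varphi_{uv}(z_u+z_v/N)
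$$

from $u$ to $v$. So the net outflow in $H$ at a vertex $v$ of layer $\ell$ is

$$
(-N)^{-\ell}\big(z_v-\Psi_v(z)+b_v\big)-\sum_i\pi_i\ =\ b_v-\sum_i\pi_i.
$$

The last expression is also correct at spare vertices. Net outflows sum to zero, so $\sum_i\pi_i=0$. The flow is therefore feasible. It comes from potentials, so it is the optimum of $F(H)$.

The last layer has an odd index. Let $\hat e$ be an arc from a spare vertex to register $r$ in that layer. Then

$$
\text{the optimum of }F(H)\text{ is positive on }\hat e\iff\beta_r=1. \tag{11}
$$

The digraph $H$ can be built in NC. The fixed point $z$ is used only in the proof.

### Hiding the Circuit Behind a Near Optimum Solution

Put $n=(5N)^{\lceil1/\varepsilon\rceil}$ and $k=n-N+2$. Form $G(k,H)$, with the flow $x^1$ and potentials $p$ of Section 2. These are computable in NC, since the $U_j$ come from powers of a $2\times2$ matrix. As $k-3=n-N-1$, (7) gives

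$$
\gamma_k\le n^{-(k-3)}\Big(1+\frac{N+1}{k-3}\Big)^{k-3}\le n^{-(n-N-1)}e^{N+1}\le n^{-n+2N+2}.
$$

By (8), the duality gap of $(x^1,p)$ is at most $n^{-2n+4N+5}\le n^{-2n+n^\varepsilon}$. By (9) and (11), the exact optimum decides the circuit.

On the other side, suppose that a feasible flow $x$ in any simple digraph has error less than $1/(8D_n^2)$. This holds if its error is at most $n^{-2n}$. By (5), $\|x-x^*\|<1/(2D_n)$. So the support of $x^*$ consists of the arcs on which $x$ exceeds $1/(2D_n)$, and one Laplacian system gives $x^*$.

**Proposition 4.** *For $F(G)$ on simple digraphs with $n$ vertices, rounding from error $n^{-2n}$ is in NC. Rounding from error $n^{-2n+n^\varepsilon}$ is P-hard under NC reductions, even if potentials with duality gap at most $n^{-2n+n^\varepsilon}$ are also given.*

The same $H$ can be used in $A(M)$. Let $C$ consist of the pairs $(\theta,z)$ in which $z\ge0$ is a flow of value $\theta\ge0$ in $H$, and let $f=\theta^2+\|z\|^2$. The Hessian of $A(M)$ is the identity and $R\ge1$, so (10) applies. Since $\theta^*>0$, the optimum decides the circuit by (11).

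The matching upper bound is the usual test for small slacks. Let $P$ have identity Hessian, and discard zero rows. At the optimum $x^*$ the matrix $K$ is nonsingular, so every positive slack is at least $1/|\det K|$. A row $a_i$ with positive slack does not occur in $K$, and therefore $\|a_i\|\,|\det K|\le2^{2L-2}$. Its hyperplane is thus at distance at least $4\cdot2^{-2L}$ from $x^*$.

A feasible $x$ of error at most $2^{-4L}$ is within $\sqrt2\cdot2^{-2L}$ of $x^*$, by strong convexity. So the hyperplanes through $x^*$ are exactly those within $2\cdot2^{-2L}$ of $x$. One linear system then gives $x^*$.

**Proposition 5.** *For programs with identity Hessian, rounding from error $2^{-4L}$ is in NC, and rounding from error $2^{-4L+L^\varepsilon}$ is P-hard under NC reductions.*

### Procedure for Recovering a Few Missing Bits

Finally we show that $n^\varepsilon$ in Proposition 4 cannot be replaced by a power of $\log n$, unless $\mathrm P\subseteq\mathrm{RNC}$. The procedure is a parallel form of the scaling method of [6, 12]. It uses the theorem that a minimum weight perfect matching with unary weights can be found in RNC [8]. By the standard reduction, the same holds for a minimum cost flow with polynomially bounded integer data.

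Let $x$ be feasible for $F(G)$ with error at most $\delta^2$, where $1/\delta$ is a positive integer. We find a flow of error at most $(\delta/2)^2$. Put $\sigma=\delta/(2m)$, and call a feasible flow a *grid flow* if its entries are multiples of $\sigma$. By integrality, every feasible flow is a convex combination of grid flows obtained by rounding its entries up or down. By (4), such a rounding of $x^*$ has error at most $m\sigma^2/2\le(\delta/2)^2$. It is therefore enough to find a best grid flow.

The arcs with $x_{ij}<\sigma/m$ carry less than $\sigma$ in total. Hence some rounding $y$ of $x$ is a grid flow that vanishes on all of them. Find it by solving a flow problem with unit capacities.

By (4), $|y_{ij}-x^*_{ij}|\le\sigma+\sqrt2\,\delta\le4m\sigma$. If $y_{ij}>0$, then $x_{ij}\ge\sigma/m$, and (4) also gives $(p^*_j-p^*_i)_+\le4m^3\sigma$. Put $T=8m^3$ and $c_{ij}=(y_{ij}-p_i+p_j)/\sigma$. It follows that $p=p^*$ satisfies

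$$
c_{ij}\ge-T\ \text{ on all arcs},\qquad c_{ij}\le T\ \text{ whenever }y_{ij}>0.
$$

These are difference constraints on $p$ whose bounds are multiples of $\sigma$. A shortest path computation finds a solution in multiples of $\sigma$, and for it all $c_{ij}$ are integers.

The grid flows are the vectors $y+\sigma z\ge0$ with $z$ an integer circulation, and

$$
q(y+\sigma z)-q(y)=\frac{\sigma^2}2\sum\psi_{ij}(z_{ij}),\qquad\psi_{ij}(\zeta)=\zeta^2+2c_{ij}\zeta.
$$

For $\zeta\ge-y_{ij}/\sigma$ we have $\psi_{ij}(\zeta)\ge\zeta^2-2T|\zeta|\ge-T^2$. At a best grid flow the sum is not positive, so every term is at most $mT^2$. We may thus restrict each $z_{ij}$ to an interval of polynomial length that contains 0. On this interval $\psi_{ij}$ is convex and takes polynomially bounded integer values. Splitting each arc into unit arcs gives a linear minimum cost flow problem, which is solved in RNC.

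Repeat the procedure until $\delta\le1/(3D_n)$, and finish with one Laplacian system as before. Each repetition halves $\delta$, and $D_n\le n^n$. This gives our last result.

**Proposition 6.** *For $F(G)$ on simple digraphs with $n$ vertices and every fixed $a>0$, rounding from error $n^{-2n+(\log n)^a}$ is in RNC.*
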